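# Sharp Rate Exponents for Small FourierFormers under Query-Dependent Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier attention uses the kernel $\prod_j\phi(\operatorname{sinc}R(q_j-k_j))$, with the aim of capturing dependence among features without a covariance matrix. We determine how far this aim can be met in an in-context regression problem. The response depends on $d$ features through a twice differentiable function of $r<d$ linear combinations, which are revealed with the query. Say that the risk $N^{-4/(4+d')+o(1)}$ has effective dimension $d'$. The existing guarantee for Fourier attention gives $d'=d$, whereas one dot-product head with a quadratic key map attains the optimal value $d'=r$.

We consider FourierFormers with a nonnegative analytic $\phi$, head dimension $o(\log N)$, and a number of heads and a Lipschitz constant that are $N^{o(1)}$. Embeddings and bandwidths are arbitrary. For one layer with bounded values, the best effective dimension is exactly $r(d+1)/(r+1)$. For causal networks of any depth whose attention weights do not depend on the responses, it is exactly $\max\{r,(r(d+1)-4)/(r+1)\}$. Such networks therefore match the dot-product exponent if and only if $r(d-r)\le4$. The lower bounds use no hardness hypothesis. They fail if we allow head dimension $O(\log N)$, or a smooth $\phi$ that is not analytic.

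## 1 Introduction

Attention in transformers [1] can be read as Nadaraya–Watson regression, with keys as covariates and values as responses. Nguyen et al. [2] used this reading, together with the Fourier integral estimators of Ho and Walker [3], to design the FourierFormer. They argued that a Gaussian kernel needs a well-chosen covariance matrix to reflect dependence among features, while a Fourier kernel does not. Their regression guarantee for even powers $\phi(x)=x^l$, $l\ge6$, is a mean squared error of order $N^{-4/(d+4)}$ in $d$ dimensions. This rate gains nothing from dependence among features.

We ask how much the rate can be improved when a good covariance matrix exists. If the matrix is fixed in advance, the key projection can absorb it. We therefore let it arrive with the query, as happens when one cached context serves many requests.

### 1.1 Fourier Attention

Let $\operatorname{sinc}y=\sin(y)/y$, with $\operatorname{sinc}0=1$. Given a query $q\in\mathbb R^D$, keys $k_i\in\mathbb R^D$ and values $v_i$, a Fourier head returns

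$$
o=\frac{\sum_{i=1}^NK(q-k_i)v_i}{\sum_{i=1}^NK(q-k_i)},\qquad K(y)=\prod_{j=1}^D\phi(\operatorname{sinc}y_j), \tag{1}
$$

with $0/0=0$. We absorb the scalar or vector bandwidth $R$ of [2] into the queries and keys. A dot-product head has $\exp\langle q,k_i\rangle$ in place of $K(q-k_i)$.

We call $\phi$ *admissible* if it is nonnegative, real-analytic on $[-1,1]$ and not identically zero. This includes all even powers, and in particular the function $\phi(x)=x^4$ used in the experiments of [2].

### 1.2 Contribution

We prove three results for the regression problem of Section 2.

1. We give lower bounds for one-layer FourierFormers, and for deep causal FourierFormers whose attention weights ignore the responses. They hold for admissible $\phi$ and arbitrary embeddings. They lose only a factor $N^{o(1)}$ when $D=o(\log N)$ and the number of heads and the Lipschitz constant are $N^{o(1)}$.
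2. We construct networks with $\phi(x)=x^4$ that attain both exponents. Each improves on $N^{-4/(d+4)}$.
3. We show that the restrictions on $D$ and $\phi$ are needed.

The table lists the resulting rates, up to factors $N^{o(1)}$. The middle rows assume the restrictions in item 1.

| Estimator | Effective dimension | Rate for $r=1$ |
|---|---|---|
| Guarantee in [2] | $d$ | $N^{-4/(d+4)}$ |
| Best one-layer FourierFormer | $d_1=r+\frac{r(d-r)}{r+1}$ | $N^{-8/(d+9)}$ |
| Best deep response-blind FourierFormer | $d_\infty=r+\frac{(r(d-r)-4)_+}{r+1}$ | $N^{-\min\{4/5,\ 8/(d+5)\}}$ |
| One dot-product head | $r$ | $N^{-4/5}$ |

**Organization** Section 2 defines the problem and the networks, and Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations. All proofs are in the Appendix.

**Notation** Throughout, $1\le r<d$ are fixed, $s=d-r$, and $[N]=\{1,\dots,N\}$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and $\phi$ and may change between occurrences. We assume $N\ge C$ and put

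$$\Gamma=(2+D^{-1}\log N)^D .$$

Then $\Gamma\ge\max\{2^D,\log N\}$, and $\Gamma=N^{o(1)}$ exactly when $D=o(\log N)$.

## 2 Nonparametric Regression with a Query-Dependent Covariance

**Regression model:** The context consists of i.i.d. pairs $(X_i,Y_i)$, $i\in[N]$. The covariate $X_i=(U_i,Z_i)$ is uniform on $\Omega=[-2d,2d]^r\times[0,1]^s$, and

$$|Y_i|\le1,\qquad \mathbb E[Y_i\mid X_i]=g(U_i-AZ_i).$$

Here $A\in[0,1]^{r\times s}$. The function $g$ is unknown and belongs to the class $\mathcal G$ of $C^2$ functions on $\mathbb R^r$ whose partial derivatives of orders $0,1,2$ are bounded by one.

The context is followed by a last token $\xi=(u,z,A)$, with $(u,z)\in[0,1]^d$. The goal is to estimate $g(t)$, where $t=u-Az$. The risk is

$$\mathcal R(\hat f)=\sup\mathbb E\,(\hat f-g(t))^2,$$

with the supremum over $\xi$, $g\in\mathcal G$ and the conditional law of the responses. We write $X$ and $Y$ for the sequences of covariates and responses.

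The regression function is constant on the flat $\{U-AZ=t\}$. A good Gaussian kernel is thus long along this flat and narrow across it, and $A$ specifies its covariance.

**Networks:** We consider estimators $\hat f=G(o_1,\dots,o_H)$. Each $o_a$ is a head (1) with query $q_a$, keys $k_{ai}$, and values $v_{ai}$ in a normed space of any finite dimension. The queries and the readout $G$ may depend on $(\xi,X)$. For some $\Lambda\ge1$, we require

$$|G(o)-G(o')|\le\Lambda\max_a\|o_a-o_a'\|.$$

Apart from the conditions stated, all maps are arbitrary measurable functions and may depend on $N$.

**Definition 1 (One-layer FourierFormer).** The key $k_{ai}$ and the value $v_{ai}$ are functions of $(X,Y_i)$, and $\|v_{ai}\|\le1$.

This includes the usual case in which they depend only on the token $(X_i,Y_i)$ and its position.

**Definition 2 (Deep response-blind FourierFormer).** The keys are functions of $X$. The values are functions of $(X,Y)$ such that

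$$\|v_{ai}(X,Y)-v_{ai}(X,Y')\|\le\sum_jP_{aij}|Y_j-Y_j'|, \tag{2}$$

where the numbers $P_{aij}\ge0$ depend only on $X$ and $\sum_jP_{aij}\le1$.

To see the role of depth, take a causal network whose queries and keys are computed from a stream that never sees $Y$. Suppose its other maps are Lipschitz in the stream that carries $Y$. Averaging with response-blind weights preserves (2), and Lipschitz maps preserve it up to a factor. Causality keeps $\xi$ out of the cached keys and values. The network therefore satisfies Definition 2, with $H$ counting the heads of all layers and $\Lambda$ collecting the Lipschitz constants. Attention of the last token to itself is absorbed into $G$.

**Remark 1.** Some bound on $\Lambda$ is necessary. With values $Y_ie_i\in\mathbb R^N$, one uniform head passes the whole vector $Y/N$ to the readout.

## 3 The Effective Dimension of FourierFormers

### 3.1 Lower Bounds

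**Theorem 1.** *Let $\phi$ be admissible and let $D,H,\Lambda\ge1$.*

*(a) Every one-layer FourierFormer satisfies*
$$\mathcal R\ge(\Lambda\Gamma)^{-C}\min\big\{(HN)^{-4/(4+d_1)},\,H^{-2}\big\}.$$

*(b) Every deep response-blind FourierFormer satisfies*
$$\mathcal R\ge(\Lambda\Gamma)^{-C}\min\big\{(HN^{1+1/r})^{-4/(d+5)},\,H^{-2}\big\}.$$

*(c) Every estimator satisfies $\mathcal R\ge cN^{-4/(4+r)}$.*

The proof is in Appendix A.1. Part (c) is the classical bound of Stone [4], which our argument also yields.

Suppose that $D=o(\log N)$ and $\Lambda=N^{o(1)}$. If also $H=N^{o(1)}$, the theorem gives effective dimension at least $d_1$ for one layer and at least $d_\infty$ for deep networks. It also bounds the number of heads needed for the optimal rate. For $r=1$ and $d\ge7$, a network of either kind with risk $N^{-4/5+o(1)}$ has at least $N^{2/5-o(1)}$ heads.

The condition $D=o(\log N)$ is already implicit in the guarantee of [2], whose bias and variance terms vanish only if $R\to\infty$ and $R^D/N\to0$.

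The proof rests on the fact that, up to a factor $C^D$, a Fourier head mixes groups of keys from a family that is fixed before the query is seen. These groups are the initial segments of lists with little overlap. The same groups cannot lie close to flats of many different slopes.

### 3.2 Matching Constructions

**Theorem 2.** *Let $\phi(x)=x^4$.*

*(a) A single Fourier head with $D=r+1$, tokenwise queries and keys, values $Y_i$ and identity readout has $\mathcal R\le CN^{-4/(4+d_1)}$.*

*(b) There is a causal FourierFormer with $D=1$, $O(\log N)$ layers, $O(1)$ heads per layer and position-dependent tokenwise maps such that*
$$\mathcal R\le C(\log N)^4N^{-4/(4+d_\infty)}.$$
*It satisfies Definition 2 with $H=2^r$ and $\Lambda=1$.*

The proof is in Appendix A.4. Together with Theorem 1, this shows that the middle rows of the table are exact.

The value $d_1$ has a simple explanation. Cut the $Z$-space into $L^{-s}$ columns of width $L$, and assign one slope to each column. At accuracy $h$, a column serves all slopes within $h/L$ of its own, so $(L/h)^{rs}$ columns are needed. The two counts agree at $L=h^{r/(r+1)}$. Each query can then average over a volume $h^rL^s=h^{d_1}$. Depth helps because it lets one column serve every slope, by storing partial averages in other tokens.

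### 3.3 Attentions That Attain the Optimal Rate

**Theorem 3.** *Let $D_0=d(d+3)/2$. A single head with tokenwise queries and keys, values $Y_i$ and identity readout attains $\mathcal R\le CN^{-4/(4+r)}$ in each of the following cases:*

*(a) dot-product attention in dimension $D_0$;*

*(b) Fourier attention with $\phi(x)=x^4$ and $D=O(\log N)$;*

*(c) Fourier attention with $D=D_0+1$ and the smooth function $\phi(x)=e^{-1/x^2}$, $\phi(0)=0$.*

The proof is in Appendix A.5. Parts (b) and (c) show that the conclusions above fail if $o(\log N)$ is replaced by $O(\log N)$, or analytic by smooth. Both parts use exact real arithmetic and serve only to mark these limits.

## 4 Related Work

**Expressiveness of attention:** Sanford, Hsu and Telgarsky [5] and Amsel, Yehudai and Bruna [6] prove lower bounds in terms of dimension and precision, or of the rank of linear projections. We restrict neither the precision nor the form of the embeddings. Alman and Yu [7] obtain conditional limitations of subquadratic architectures.

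Closest to our question are two recent comparisons of kernels. Opazo [8] proves exponential lower bounds on the feature rank of nonnegative kernel attention, and Rux, Hertrich and Neumayer [9] study the capacity of a kernel to represent identity matrices. The kernel (1) with $\phi(x)=x^4$ has infinite rank and infinite capacity, so neither measure separates it from softmax.

**Attention as regression:** Goel and Bartlett [10] represent Gaussian kernel smoothers with a fixed covariance by softmax attention. Theorem 3(a) is a simple variant. Ching et al. [11] show that transformers attain minimax rates for in-context nonparametric regression. Suzuki and Nitanda [12] show that linear estimators suffer from the ambient dimension when the relevant directions are unknown. Our obstruction is different, since the directions are given and a linear smoother is optimal.

**Range searching and incidences:** Several of our tools adapt known ideas. Lemma 1 uses Bentley's divide-and-conquer [13]. Basit et al. [14] use a related decomposition to show that relations defined by comparisons have few incidences. Lemma 2 combines random points with the measure of slabs, following Chazelle's lower bound for simplex range searching [15]. Its exponents are those of the $k$-plane inequality of Drury and Christ [16]. Theorem 2(b) uses the recursion of the fast discrete Radon transform [17]. The new steps are the reduction of the normalized, oscillating kernel (1) to these objects and the resulting matching statistical bounds.

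## 5 Concluding Remarks

With admissible $\phi$, $D=o(\log N)$ and $H\Lambda=N^{o(1)}$, Fourier attention recovers a precise part of the benefit of a query-dependent covariance. In one layer, the effective dimension falls from $d$ to $d_1$, which is never below $(d+1)/2$.

These are worst-case asymptotic results about representation. They do not address training and do not conflict with the experiments in [2]. We do not treat functions $\phi$ that change sign, or deep networks whose attention weights depend on the responses. We also do not claim that the dependence on $H$ in Theorem 1 is sharp.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

A *list* is a finite sequence of distinct entries, and a *prefix* is the set of entries in an initial segment. For a function $\psi$ on entries, $\psi(J)$ is its sum over $J$.

Let $\nu$ be the uniform distribution of $\xi$. For $0<h\le1$, put

$$I_\xi=\{i\in[N]:\|U_i-AZ_i-t\|_\infty\le h\}.$$

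We use two lemmas, proved in Appendices A.2 and A.3.

**Lemma 1.** *Let $\phi$ be admissible and $k_1,\dots,k_{N'}\in\mathbb R^D$, with $N'\le2N$. There is a family of lists in $[N']$, of total length at most $\Gamma^CN$, with the following property. Each $q\in\mathbb R^D$ is measurably assigned at most $\Gamma^C$ of the lists, which partition $[N']$. If $\psi,\psi'\ge0$ satisfy $\psi(J)\le\psi'(J)$ for every prefix $J$ of these lists, then*

$$\sum_eK(q-k_e)\psi(e)\le C_*^D\sum_eK(q-k_e)\psi'(e), \tag{3}$$

*where $C_*\ge1$ depends only on $\phi$.*

**Lemma 2.** *With probability at least $1/2$, the design $X$ is such that, for all $h\in(0,1]$, $J\subseteq[N]$ and $n\ge C\log N$,*

$$\nu\{\xi:|J\cap I_\xi|\ge n\}\le C\Big(\frac{|J|}{n}\Big)^{s+1}h^{r(d+1)}\Big(\frac Nn\Big)^r. \tag{4}$$

We call such designs *regular*.

#### A.1.1 Reduction to a stability property

Let $1/h$ be an integer. Fix $b\in\mathcal G$ supported in $(-\frac12,\frac12)^r$, with $0\le b\le c_0\le\frac12$ and $b=c_0>0$ on $[-\frac14,\frac14]^r$. Put $\delta=c_0h^2$.

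Suppose that for each regular design we can choose sets $S_\xi\subseteq[N]$, measurably in $\xi$, with the following two properties.

**(S1)** $\int|S_\xi|\,d\nu\le2^{-r-1}h^{-4}$.

**(S2)** Let $(Y_i',Y_i'')$, $i\in[N]$, be independent pairs of random signs with $|\mathbb EY_i'|\le\frac12$ and $\mathbb P(Y_i'\ne Y_i'')\le h^2$. Assume that $Y_i'=Y_i''$ for $i\notin I_\xi\setminus S_\xi$. Then
$$\mathbb P\big(|\hat f(Y')-\hat f(Y'')|>\delta/2\big)\le\tfrac14 .$$

We claim that $\mathcal R\ge ch^4$. Take responses in $\{\pm1\}$ and

$$g_\omega(y)=h^2\sum_{j\in\mathbb Z^r}\omega_j\,b(y/h-j),$$

where the $\omega_j$ are independent fair bits. The supports are disjoint, so $g_\omega\in\mathcal G$.

Fix a regular design. Given $(z,A)$, the point $t$ is uniform on a unit cube. Hence, with $\nu$-probability $2^{-r}$, some $j\in\mathbb Z^r$ satisfies $\|t/h-j\|_\infty\le\frac14$. By (S1), with probability at least $2^{-r-1}$ we also have $|S_\xi|\le h^{-4}$. Fix such a $\xi$ and all bits other than $\omega_j$.

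Let $Y$ and $Y''$ be the responses for $\omega_j=0$ and $\omega_j=1$. The corresponding targets are $0$ and $\delta$. The means of $Y_i$ and $Y_i''$ differ by at most $\delta$. Where they differ, $i\in I_\xi$ and $\mathbb EY_i=0$.

Let $Y'$ have independent coordinates, with the means of $Y''$ on $S_\xi$ and those of $Y$ elsewhere. The Kullback–Leibler divergence of $Y'$ from $Y$ is at most $|S_\xi|\delta^2\le\frac14$. By Pinsker's inequality,

$$\mathbb P(\hat f(Y)\ge\delta/4)+\mathbb P(\hat f(Y')<\delta/4)\ge\tfrac12 .$$

The monotone coupling of $Y'$ and $Y''$ meets the conditions of (S2). Therefore

$$\mathbb P(\hat f(Y)\ge\delta/4)+\mathbb P(\hat f(Y'')<3\delta/4)\ge\tfrac14 .$$

The mean squared error averaged over $\omega_j$ is thus at least $\delta^2/128$. Averaging over $\xi$, the other bits and $X$ proves the claim.

For part (c), take $S_\xi=I_\xi$. Then (S2) is trivial, and $\int|S_\xi|\,d\nu\le N(2h)^r$, so we may take $h\asymp N^{-1/(4+r)}$. Part (c) implies (a) and (b) when $H>N$. From now on we assume $H\le N$.

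#### A.1.2 Construction of the sets $S_\xi$

Fix a regular design. Let $B$ stand for $(\Lambda\Gamma)^C$, again with changing $C$, and put

$$\eta=\frac{c_0}{256\,\Lambda C_*^D}.$$

Note that $1/\eta\le B$. For each head we define a family of *test lists* that does not depend on $\xi$. We suppress the head index.

**One-layer case:** Token $i$ has two possible keys, one for each response. Apply Lemma 1 to the $2N$ entries $(i,y)\in[N]\times\{\pm1\}$, and call $i$ the *index* of $(i,y)$. The resulting lists are the test lists, and $\xi$ *uses* those assigned to its query. For any $m$, at most $\Gamma^CN/m$ of them are longer than $m$.

**Deep case:** Apply Lemma 1 to the $N$ keys. Call a prefix *dyadic* if its length is a power of two or it is the whole list. For each dyadic prefix $J$, put

$$p_J(j)=|J|^{-1}\sum_{i\in J}P_{ij},$$

and form a test list by sorting $[N]$ in decreasing order of $p_J$. Each entry is its own index. We say that $\xi$ uses this test list if $J$ comes from a list assigned to its query. There are at most $\Gamma^CN$ test lists.

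In both cases $\xi$ uses at most $\Gamma^C$ test lists per head, and an index occurs at most twice in a test list. Set

$$
m=\lceil C\Gamma\eta^{-1}h^{-2}+M\rceil,\qquad
M=\begin{cases}Nh^{d_1}&\text{(one-layer case)},\\ N^{1+1/r}h^{d+1}&\text{(deep case)},\end{cases}
$$

with $C$ sufficiently large.

For a test list $\mathsf L$, let $n_{\mathsf L}(\xi)$ be the length of its longest prefix in which at least a fraction $\eta$ of the entries have index in $I_\xi$. The empty prefix is allowed. Let $S_\xi$ consist of the indices of the first $\max\{m,n_{\mathsf L}(\xi)\}$ entries of every test list $\mathsf L$ used by $\xi$, over all heads.

#### A.1.3 The size of $S_\xi$

Suppose that $m'\ge m$ and $m'<n_{\mathsf L}(\xi)\le2m'$. Then the first $2m'$ entries of $\mathsf L$ carry at least $\eta m'/2$ distinct indices from $I_\xi$. By (4), this event has measure at most

$$C\eta^{-(d+1)}h^{r(d+1)}(N/m')^r .$$

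Summing over the $O(\log N)$ relevant values $m'=2^jm$, and using $r\ge1$, gives

$$\int n_{\mathsf L}\mathbf 1\{n_{\mathsf L}>m\}\,d\nu\le Bm\,h^{r(d+1)}(N/m)^r .$$

Only test lists longer than $m$ contribute. Hence

$$\int|S_\xi|\,d\nu\le HBm\big[1+T\,h^{r(d+1)}(N/m)^r\big],$$

where $T=N/m$ in the one-layer case and $T=N$ in the deep case. Since $(r+1)d_1=r(d+1)$ and $m\ge M$, the bracket is at most $2$ in both cases. Thus

$$\int|S_\xi|\,d\nu\le HB(h^{-2}+M). \tag{5}$$

#### A.1.4 Stability outside $S_\xi$

Fix $\xi$ and a pair $(Y',Y'')$ as in (S2). Call an entry *flipped* if its index $i$ has $Y_i'\ne Y_i''$. In the one-layer case, call $(i,y)$ *active* if $Y_i'=y$.

Let $J$ be a prefix of a test list $\mathsf L$ used by $\xi$. If $|J|\le\max\{m,n_{\mathsf L}(\xi)\}$, then $J$ has no flipped entry. Otherwise $|J|>m$, and fewer than $\eta|J|$ entries of $J$ have index in $I_\xi$. The number of distinct flipped indices then has mean at most $\eta h^2|J|$. By Chernoff's bound,

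$$\#\{\text{flipped entries of }J\}\le4\eta h^2|J|, \tag{6}$$

except with probability $e^{-\eta h^2m/3}$.

In the one-layer case, a prefix with $|J|>m$ carries at least $|J|/2$ distinct indices. These have an active entry in $J$ independently, each with probability at least $\frac14$. So $J$ has at least $|J|/16$ active entries, except with probability $e^{-m/64}$.

There are at most $2N^2\Gamma^C$ prefixes to consider over all heads. Since $\eta h^2m\ge C\Gamma$ and $\Gamma\ge\log N$, all these bounds hold together with probability at least $\frac34$. We work on this event.

**One-layer case:** In every prefix of a used list, the number of flipped entries is at most $64\eta h^2$ times the number of active entries. Let $w'$ and $w''$ be the denominators of a head under $Y'$ and $Y''$. By (3), the total kernel weight of the flipped entries is at most $\epsilon w'$, where $\epsilon=64C_*^D\eta h^2$.

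Consequently, the numerators $w'o'$ and $w''o''$ differ by at most $\epsilon w'$, and so do the denominators. If $w'=0$, both outputs vanish. Otherwise,

$$o'-o''=\frac{w'o'-w''o''}{w'}+o''\,\frac{w''-w'}{w'}$$

has norm at most $2\epsilon$. This remains true if the last token also attends to itself with a value of norm at most one. Thus $\hat f$ changes by at most $2\Lambda\epsilon=\delta/2$.

**Deep case:** Put $\psi(i)=\sum_{j\text{ flipped}}P_{ij}$, and let $J$ be a dyadic prefix of a list assigned to the query. The vector $p_J$ has total mass at most one. It is a nonnegative combination of indicators of prefixes of its test list. So (6) gives $\psi(J)\le4\eta h^2|J|$.

Every prefix lies in a dyadic prefix at most twice as long. We may therefore apply (3) with the constant function $\psi'=8\eta h^2$. By (2), each head changes by at most $16C_*^D\eta h^2$, and $\hat f$ changes by less than $\delta/2$.

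This proves (S2). By (5), property (S1) holds as soon as

$$h^2\le(BH)^{-1}\quad\text{and}\quad h^4M\le(BH)^{-1}.$$

Take the largest such $h$ with $1/h$ an integer. The bound $\mathcal R\ge ch^4$ gives (a) and (b). ∎

### A.2 Proof of Lemma 1

**Reduction to distances:** Write $\phi(x)=x^l\chi(x)$, with $\chi$ analytic and $\chi(0)\ne0$. The function $\chi(\operatorname{sinc}y)$ is analytic on $\mathbb R$ and tends to $\chi(0)$ at infinity. It therefore has finitely many real zeros $y_1,\dots,y_\rho$, counted with multiplicity, and

$$\phi(\operatorname{sinc}y)\asymp|\operatorname{sinc}y|^l\prod_{i=1}^\rho\min\{1,|y-y_i|\}\qquad(y\in\mathbb R). \tag{7}$$

For real numbers $q\ne k$, with residues $\bar q,\bar k\in[0,\pi)$ modulo $\pi$, we have

$$|\operatorname{sinc}(q-k)|\asymp\frac{|\bar q-\bar k-\pi|\;|\bar q-\bar k|\;|\bar q-\bar k+\pi|}{|q-k|}. \tag{8}$$

Applied to all coordinates, (7) and (8) involve $(4+\rho)D$ distances of the form $|a(q)-b(e)|$. Here $a$ is a Borel function of the query and $b$ is a function of the key's entry $e\in[N']$.

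**Comparisons:** Consider a product $F\times E\subseteq\mathbb R^D\times[N']$ with $E$ nonempty. We *compare* $a$ and $b$ on it as follows. Let $\tau\in b(E)$ be a median of $b$ on $E$. Split $F$ into $F^-,F^0,F^+$ by the sign of $a-\tau$, and split $E$ in the same way by the sign of $b-\tau$. Recurse on $F^-\times E^-$ and $F^+\times E^+$, and output the other seven products. Empty products are discarded.

On each output product, the sign of $a-b$ is constant and

$$|a-b|=|a-\tau|+|b-\tau|,$$

where $\tau$ is the median that produced it. A product output at recursion depth $j\ge0$ has at most $2^{-j}|E|$ entries. A given query or entry belongs to at most three products output at depth $j$.

On each output product, now compare $|a-\tau|$ with $|b-\tau|$. On each resulting product, one of these two dominates throughout. So $|a-b|$ is within a factor $2$ of a function of $q$ alone or of $e$ alone. Moreover, $a-b$ vanishes either everywhere or nowhere on that product.

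**The partition:** Start from $\mathbb R^D\times[N']$ and treat all the distances in turn. This takes $n=2(4+\rho)D$ successive comparisons. The recursion depths that lead to a final product sum to at most $L=\lfloor\log_2N'\rfloor$. Each query and each entry therefore belongs to at most

$$3^n\binom{n+L}{n}\le\big(9(1+L/n)\big)^n\le\Gamma^C$$

final products.

By (7) and (8), each final product $F\times E$ carries functions $\alpha,\beta\ge0$ such that

$$\alpha(q)\beta(e)\le K(q-k_e)\le C_*^D\alpha(q)\beta(e).$$

In a coordinate where the query and key coincide throughout the product, the factor is the constant $\phi(1)$ and (8) is not needed.

Sort $E$ by decreasing $\beta$, and assign this list to every $q\in F$. The bounds on the number and total length of the lists follow. Since $\beta$ is a nonnegative combination of indicators of prefixes, the hypothesis on $\psi,\psi'$ gives $\sum_E\beta\psi\le\sum_E\beta\psi'$. Multiplying by $\alpha(q)$ and summing over the lists assigned to $q$ proves (3). ∎

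### A.3 Proof of Lemma 2

We use the following consequence of the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1]. For a class of sets of bounded VC dimension, with probability at least $1/2$, every set $Q$ in the class contains at most $2N\,\mathbb P(X_1\in Q)+C\log N$ sample points. We apply it to the parallelepipeds of $\mathbb R^d$. Also, almost surely, any $s+1$ of the $Z_i$ are affinely independent. Fix a design with both properties. We may assume that $n$ is an integer.

For an $(s+1)$-set $\sigma\subseteq[N]$, let $\Delta(\sigma)$ be the absolute determinant of the matrix with rows $(1,Z_i)$, $i\in\sigma$. Under $\nu$, and given $z$, the $r$ rows of $(t,A)$ are independent with densities at most one. The linear map $(t_j,A_j)\mapsto(t_j+A_jZ_i)_{i\in\sigma}$ has absolute determinant $\Delta(\sigma)$. Hence

$$\nu\{\sigma\subseteq I_\xi\}\le\big((2h)^{s+1}/\Delta(\sigma)\big)^r. \tag{9}$$

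Call $\sigma$ *wide* if $\Delta(\sigma)\ge c_1n/(Nh^r)$, for a small constant $c_1$. We claim that in every $n$-set $V\subseteq I_\xi$, at least a fraction $1/(4(s+2))$ of the $(s+1)$-subsets are wide.

For $\sigma=\{i_0<\dots<i_s\}$, put

$$Q_\sigma=Z_{i_0}+\sum_{j=1}^s[-1,1]\,(Z_{i_j}-Z_{i_0}).$$

The points $X_i$ with $i\in V$ and $Z_i\in Q_\sigma$ lie in a parallelepiped of volume $2^dh^r\Delta(\sigma)$. If $\sigma$ is not wide, their number is at most

$$2^{d+1}c_1n+C\log N\le\frac{n}{4(s+2)},$$

provided $c_1$ is small and $n/\log N$ is large.

In any $(s+2)$-subset of $V$, choose the $(s+1)$-subset $\sigma$ with the largest $\Delta(\sigma)$. By Cramer's rule, the remaining point has barycentric coordinates of absolute value at most one, so it lies in $Q_\sigma$. Thus

$$\frac{n}{2(s+2)}\binom n{s+1}\le\binom n{s+2}\le\sum_{\sigma\subseteq V}|\{i\in V:Z_i\in Q_\sigma\}| .$$

Each wide set contributes at most $n$ to the sum, and each other set at most $n/(4(s+2))$. The claim follows.

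If $|J\cap I_\xi|\ge n$, then $J\cap I_\xi$ contains at least $cn^{s+1}$ wide sets. By (9), the $\nu$-expected number of wide subsets of $J\cap I_\xi$ is at most

$$C|J|^{s+1}h^{r(s+1)}(Nh^r/n)^r=C|J|^{s+1}h^{r(d+1)}(N/n)^r .$$

Markov's inequality gives (4). ∎

### A.4 Proof of Theorem 2

We first record a standard estimate.

**Lemma 3.** *Let $\kappa:\Omega\to[0,C]$ have mean $\mu=\mathbb E\kappa(X_1)>0$. Suppose that $|\theta|\le1$ and $|\mathbb E[\kappa(X_1)(Y_1-\theta)]|\le\beta\mu$. Then $\sum_i\kappa(X_i)Y_i/\sum_i\kappa(X_i)$ estimates $\theta$ with mean squared error $O(\beta^2+1/(N\mu))$.*

*Proof.* The second moment of $\sum_i\kappa(X_i)(Y_i-\theta)$ is at most $(N\mu\beta)^2+CN\mu$. By Chebyshev's inequality, the denominator is below $N\mu/2$ with probability at most $C/(N\mu)$. On that event the error is at most $2$. ∎

We also use that $\operatorname{sinc}(\pi(i-j))=\mathbf 1\{i=j\}$ for integers $i,j$. One coordinate can thus select all tokens with a given integer address.

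#### A.4.1 One layer

Choose an integer $n$ such that $h=n^{-(r+1)}\asymp N^{-1/(4+d_1)}$. Partition $[0,1]^s$ into $n^{rs}$ cubes of side $n^{-r}$, called *columns*, with centers $z_j$. Partition $[0,1]^{r\times s}$ into $n^{rs}$ cubes of side $1/n$, with centers $A_j$. Define

$$k=\Big(\pi j,\ \frac{U-A_jZ}{h}\Big)\quad\text{if $Z$ lies in column $j$},$$

$$q=\Big(\pi j,\ \frac{t+(A-A_j)z_j}{h}\Big)\quad\text{if $A$ lies in cube $j$}.$$

Fix $\xi$ and its index $j$, and put $W=(U-A_jZ-t-(A-A_j)z_j)/h$. The kernel weight is

$$\kappa=\mathbf 1\{Z\in\text{column }j\}\prod_{i=1}^r\operatorname{sinc}^4W_i ,$$

and

$$U-AZ-t=hW+(A_j-A)(Z-z_j). \tag{10}$$

On column $j$, the last term has supremum norm at most $sh$. Also $\|t+AZ\|_\infty\le d$. Hence, given $Z$ in the column, $W$ is uniform on a box that contains $[-1/h,1/h]^r$. It follows that $\mu\asymp h^rn^{-rs}=h^{d_1}$.

In computing the bias we may extend the integral over $W$ to $\mathbb R^r$. The error is $O(h^3\mu)$, since $g$ is bounded and $\operatorname{sinc}^4y\le y^{-4}$. Now expand $g$ about $t$ using (10). The linear term vanishes by the symmetry of $W$ and of $Z-z_j$. The remainder is $O(h^2(1+\|W\|^2))$, and $\|W\|^2$ is integrable against the kernel.

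Lemma 3 applies with $\theta=g(t)$ and $\beta=O(h^2)$. It gives $\mathcal R=O(h^4+1/(Nh^{d_1}))$, which proves (a).

#### A.4.2 Many layers

Put $h=N^{-1/(4+d_\infty)}$. Let $\ell\ge0$ be the largest integer with

$$2^\ell h\le1\qquad\text{and}\qquad 2^{\ell rs}\le\frac{Nh^r}{C_1\log N}, \tag{11}$$

where $C_1$ is a large constant. Then $\ell=O(\log N)$.

**Plates:** For $0\le e\le\ell$, we define sets $\Pi_e(Q,\Theta,p)\subset\mathbb R^d$, called *plates*. Here $Q$ is a cube of side $2^eh$ in the dyadic subdivision of $[0,2^\ell h)^s$, with lowest corner $z_Q$. The other parameters are $\Theta\in\{0,\dots,2^e-1\}^{r\times s}$ and $p\in\mathbb Z^r$. Set

$$\Pi_0(Q,0,p)=(hp+[0,h)^r)\times Q,$$

$$\Pi_{e+1}(Q,\Theta,p)=\bigcup_{\varepsilon\in\{0,1\}^s}\Pi_e(Q_\varepsilon,\Theta',p+\Theta'\varepsilon),$$

where $\Theta'=\lfloor\Theta/2\rfloor$ entrywise and $Q_\varepsilon$ is the child of $Q$ with corner $z_Q+2^eh\varepsilon$.

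The union is disjoint, so a plate of level $e$ has volume $h^d2^{es}$. Changing $p$ translates the plate in the $U$ direction. Every point of $\Pi_e(Q,\Theta,p)$ satisfies

$$\|U-hp-2^{-e}\Theta(Z-z_Q)\|_\infty\le(1+se)h. \tag{12}$$

Indeed, the shift $\Theta'\varepsilon$ exactly compensates for the change of corner. Replacing $2^{-e}\Theta'$ by $2^{-e-1}\Theta$ then adds at most $sh$, and (12) follows by induction.

By (12), at most $C2^{(\ell-e)s+ers}h^{-r}\le C2^{\ell rs}h^{-r}$ plates of level $e$ meet $\Omega$. By (11), the total over all levels is at most $N/2$.

**The network:** Use the first $\lfloor N/2\rfloor$ tokens as data. Assign one later token to each plate that meets $\Omega$, in increasing order of level. This token will hold the number $n$ of data points in its plate and their mean response $\bar Y$, with $\bar Y=0$ if $n=0$.

In the first layer, each token of level zero selects itself and the data tokens in its cube by an integer address. Data tokens have value $(1,Y_i)$, and the token itself has value $(0,0)$. It receives $(n,n\bar Y)/(n+1)$ and recovers $(n,\bar Y)$.

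In each of the next $\ell$ layers, the tokens of the next level read their $2^s$ children by position. They add the counts and take the count-weighted mean. Children that miss $\Omega$ count as empty. In the final layer, the last token reads $2^r$ plates of level $\ell$ and takes a convex combination of their means.

All this attention is causal, has $D=1$ and ignores the responses. Each stored mean is a combination of responses with nonnegative coefficients that depend only on $X$ and sum to at most one. So Definition 2 holds with $H=2^r$ and $\Lambda=1$.

**The risk:** Let $Q=[0,2^\ell h)^s$, and choose $\Theta$ with $|A-2^{-\ell}\Theta|\le2^{-\ell}$ entrywise. For $(U,Z)$ uniform on $\Pi_\ell(Q,\Theta,p)$, we can write $U-AZ=hp+\zeta$. The law of $\zeta$ does not depend on $p$, and $\|\zeta\|_\infty=O(h\log N)$ by (12).

Write $t-\mathbb E\zeta=\sum_p\lambda_php$ as a convex combination of the $2^r$ vertices of a grid cube. The last token reads these $2^r$ plates and uses the weights $\lambda_p$. For large $N$ these plates lie inside $\Omega$. In Taylor's formula the linear term vanishes, so

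$$\sum_p\lambda_p\,\mathbb Eg(hp+\zeta)=g(t)+O(h^2\log^2N).$$

By Lemma 3 with $\beta=0$, each stored mean estimates $\mathbb Eg(hp+\zeta)$ with mean squared error $O(1/(Nh^d2^{\ell s}))$. The maximality of $\ell$ gives

$$Nh^d2^{\ell s}\ge c\min\Big\{Nh^r,\ \frac{N^{1+1/r}h^{d+1}}{\log N}\Big\}\ge\frac{c\,h^{-4}}{\log N}.$$

The last step uses $d_\infty\ge r$ and $(4+d_\infty)(1+1/r)\ge d+5$. Hence $\mathcal R=O(h^4\log^4N)$, which proves (b). ∎

### A.5 Proof of Theorem 3

**(a)** Put $h=N^{-1/(4+r)}$ and $\kappa=\exp(-\|U-AZ-t\|_2^2/h^2)$. Given $Z$, the vector $U-AZ-t$ is uniform on a box that contains $[-d,d]^r$. As in Appendix A.4.1, we get $\mu\asymp h^r$ and $\beta=O(h^2)$. Lemma 3 gives risk $O(h^4)$.

Up to a term that depends only on $\xi$, we have $\log\kappa=\langle a,b\rangle$. Here $b$ lists the $D_0$ monomials of degrees one and two in $(U,Z)$, and $a=a(\xi)$ has norm $O(h^{-2})$. So these weights come from a dot-product head.

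Multiplying $\kappa$ by any function with values in $[e^{-h^2},e^{h^2}]$ preserves $\mu\asymp h^r$ and $\beta=O(h^2)$. For (b) and (c) it is therefore enough to reproduce the scores $\langle a,b\rangle$ within $h^2$, up to a term that depends only on $\xi$.

**(b)** Shift the coordinates of $b$ to be nonnegative, and round each to $O(\log N)$ binary digits. This changes the score by at most $h^2$ and makes it an affine function $\sum_j\gamma_j(\xi)b_j'+\gamma_0(\xi)$ of $D=O(\log N)$ bits $b_j'$.

Take $k_j=\pi b_j'$. For $0<q_j<\pi$,

$$\frac{\operatorname{sinc}^4(q_j-\pi)}{\operatorname{sinc}^4q_j}=\Big(\frac{q_j}{\pi-q_j}\Big)^4 .$$

Choose $q_j$ so that this ratio equals $e^{\gamma_j}$. Then $K(q-k)$ is proportional to $\exp\sum_j\gamma_jb_j'$, as required.

**(c)** Append one coordinate to $b$ so that its Euclidean norm is constant on $\Omega$, and append a zero to $a$. Then $\langle a,b\rangle=-\|a/2-b\|_2^2$, up to a term that depends only on $\xi$.

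For the given $\phi$, we have $\log\phi(\operatorname{sinc}y)=-y^2/\sin^2y$. Let $T=\pi(n+\frac12)$, where the integer $n$ tends to infinity. Uniformly for bounded $w$,

$$\frac{y^2}{\sin^2y}=T^2-1+w^2+o(1)\qquad\text{at }\ y=T+\frac{w-1}{T}.$$

Take $q_j=T+(a_j/2-1)/T$ and $k_j=b_j/T$. For fixed $N$ and sufficiently large $n$, $\log K(q-k)$ is within $h^2$ of $-\|a/2-b\|_2^2$ plus a constant. ∎

## References

[1] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[2] T. Nguyen, M. Pham, T. Nguyen, K. Nguyen, S. J. Osher and N. Ho. Transformer with Fourier integral attentions. arXiv:2206.00206, 2022.

[3] N. Ho and S. G. Walker. Multivariate smoothing via the Fourier integral theorem and Fourier kernel. arXiv preprint, 2020.

[4] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[5] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.

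[6] N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

[7] J. Alman and H. Yu. Fundamental limitations on subquadratic alternatives to transformers. arXiv:2410.04271, 2024.

[8] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

[9] N. Rux, J. Hertrich and S. Neumayer. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349, 2026.

[10] G. Goel and P. Bartlett. Can a transformer represent a Kalman filter? arXiv:2312.06937, 2023.

[11] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

[12] T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*, 2021.

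[13] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM* 23, 1980.

[14] A. Basit, A. Chernikov, S. Starchenko, T. Tao and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma* 9, 2021.

[15] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.* 2, 1989.

[16] S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois J. Math.* 28, 1984; M. Christ. Estimates for the $k$-plane transform. *Indiana Univ. Math. J.* 33, 1984.

[17] W. A. Götz and H. J. Druckmüller. A fast digital Radon transform: an efficient means for evaluating the Hough transform. *Pattern Recognition* 29, 1996; M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM J. Comput.* 27, 1998.

[18] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
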